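# A Sharp Positive Real Condition for Extended Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies extended least squares (ELS), the standard recursive estimator for ARMAX systems. Since the late 1970s, its general consistency theorems have required the noise polynomial $C$ to satisfy $\mathrm{Re}\,(1/C)>1/2$ on the unit circle, whereas the classical counterexamples need $\mathrm{Re}\,(1/C)$ to be negative somewhere. We close this gap: ELS is strongly consistent for all persistently excited systems with a given stable noise polynomial $C$ if and only if $\mathrm{Re}\,(1/C)\ge 1/2$. Whenever this condition fails, we construct a single-input system and a bounded, deterministic, persistently exciting input for which ELS converges to the truth with probability zero. The construction iterates a square-root amplification caused by nearly parallel regressors, which Zhao, Zhang, Jiang and Zhou exhibited for non-stationary linear bandits. Furthermore, we show that for a model with $d$ parameters the weaker condition $\mathrm{Re}\,(1/C)>1/2-1/(2d)$ suffices, and that the order $1/d$ of this relaxation is optimal.

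## 1 Introduction

The ARMAX model is a basic model of system identification and adaptive control. It relates an output $y_t$ to an input $u_t$ and an unobserved noise $w_t$ by
$$A(z)y_t=B(z)u_t+C(z)w_t, \tag{1}$$
where $A,B,C$ are unknown polynomials in the backward shift $z$. If past noises were observed, (1) would be a linear regression. Extended least squares (Panuska, 1968; Young, 1968) runs recursive least squares with its own past residuals in their place. It is also the estimator behind self-tuning regulators for colored noise (Guo and Chen, 1991).

Because the regressors depend on earlier estimates, the estimation error is fed back through the filter $1/C$. The relevant quantity is
$$\mu=\min_{|z|=1}\mathrm{Re}\,\frac1{C(z)} .$$
Under the *strict positive real condition* $\mu>1/2$, ELS is strongly consistent whenever the system is persistently excited, with no stationarity assumption (Lai and Wei, 1986; Chen and Guo, 1991). When $\mu<0$, it can fail (Ljung et al., 1975).

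To our knowledge, the range $0<\mu\le1/2$ has remained undecided. There is reason to suspect that the constant $1/2$ is an artifact. It enters through the increment of the Gram matrix in one particular Lyapunov function. Moreover, for stationary signals, $\mu>0$ already makes the true parameter locally stable for the averaged dynamics.

We show that the constant is real, and we determine how it depends on the size of the model.

- **Sufficiency.** With $d$ unknown parameters, ELS is strongly consistent under persistent excitation as soon as $\mu>\frac12-\frac1{2d}$ (Theorem 1).
- **Impossibility.** If $\mu<\frac12-\frac1{2m}$ for an integer $m\ge2$, then ELS fails almost surely on a persistently excited open-loop system with $2m$ input coefficients (Theorem 2).
- **Characterization.** Consistency for all model orders holds exactly when $\mu\ge1/2$ (Theorem 3).

The key idea comes from Zhao et al. (2021). They showed that if a Gram matrix $V$ of $H$ features contains a partial Gram matrix $V'$, then $\|V^{-1}V'\|$ can be of order $\sqrt H$ although $V'\preceq V$. Two groups of nearly parallel features suffice. In our setting, sinusoids with nearby frequencies provide such features. We show that the feedback in ELS lets the amplification be repeated indefinitely while the Gram matrix stays well conditioned.

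Section 2 discusses related work, Section 3 states the results, Section 4 proves them, and Section 5 concludes. Appendix A collects two standard martingale facts.

## 2 Related Work

Ljung (1977) obtained the condition $\mu>1/2$ by the ODE method, and Solo (1979) gave a martingale proof. Lai and Wei (1986) and Chen and Guo (1991) allow general adapted inputs. Under $\mu>1/2$ they bound the squared error by $O(\log\lambda_{\max}/\lambda_{\min})$, in terms of the extreme eigenvalues of the Gram matrix. Our proof of Theorem 1 starts from their Lyapunov inequality.

The counterexamples of Ljung et al. (1975) are stationary systems whose averaged dynamics are locally unstable. That mechanism is unavailable when $\mu>0$; see Ljung and Söderström (1983). Other work removes the positive real condition by changing the estimator, for example with long autoregressions (Guo and Huang, 1989). We study the unmodified algorithm.

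It is classical that matrix-weighted averages can leave the convex hull of the averaged points (Chamberlain and Leamer, 1976). We use the quantitative example of Zhao et al. (2021, Theorem 4). Their repair of the bandit analysis applies Cauchy–Schwarz in the Gram norm and then sums leverage scores, and Theorem 1 uses the same device. Later bandit work treats the amplification as an obstacle to avoid (e.g., Hu et al., 2026). Finally, our proof of Theorem 2 uses averaging in the spirit of Ljung (1977) and a noise-driven escape in the spirit of Pemantle (1990). Our dynamics are not autonomous, so we prove both steps directly.

## 3 Our Results

### 3.1 Problem Setup

**Setting.** In (1), let
$$A(z)=1+\sum_{j=1}^pa_jz^j,\qquad B(z)=\sum_{j=1}^qb_jz^j,\qquad C(z)=1+\sum_{j=1}^rc_jz^j .$$
All signals are scalar and vanish for $t\le0$. Put $d=p+q+r$, $\theta_*=(-a,b,c)\in\mathbb R^d$, and
$$\phi_t^0=(y_{t-1},\dots,y_{t-p},\,u_{t-1},\dots,u_{t-q},\,w_{t-1},\dots,w_{t-r})^\top ,$$
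so that $y_t=\theta_*^\top\phi^0_t+w_t$.

**Assumptions.** Throughout, $C$ is *stable*, meaning that it has no zero in $|z|\le1$. The sequences $u_t,w_t$ are adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[w_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[w_t^2\mid\mathcal F_{t-1}]\le\sigma^2$. Write $V_t^0=\sum_{s\le t}\phi^0_s\phi^{0\top}_s$. The system is *persistently excited* if, almost surely,
$$0<\liminf_{t}\lambda_{\min}(V^0_t)/t\le\limsup_t\lambda_{\max}(V^0_t)/t<\infty . \tag{PE}$$

### 3.2 ELS Algorithm

We use the version with a posteriori residuals, as in Solo (1979) and Lai and Wei (1986). Fix $\hat\theta_0$ and $V_0\succ0$, and set $\hat w_t=0$ for $t\le0$. Let $\phi_t$ be $\phi^0_t$ with each $w_{t-j}$ replaced by $\hat w_{t-j}$. The updates are
$$V_t=V_{t-1}+\phi_t\phi_t^\top,\qquad \hat\theta_t=\hat\theta_{t-1}+V_t^{-1}\phi_t\,(y_t-\phi_t^\top\hat\theta_{t-1}),\qquad \hat w_t=y_t-\phi_t^\top\hat\theta_t .$$

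### 3.3 Theoretical Guarantees

The first result extends consistency below the classical threshold.

**Theorem 1.** *Let $\max\{0,1-2\mu\}<\kappa<1$. Then, almost surely,*
$$\|\hat\theta_t-\theta_*\|_{V_t}^2+\sum_{s\le t}(\hat w_s-w_s)^2=O\big((\det V_t)^{\kappa}\big). \tag{2}$$
*If (PE) holds and $d\kappa<1$, then $\|\hat\theta_t-\theta_*\|^2=O(t^{d\kappa-1})$ almost surely. In particular, ELS is strongly consistent under (PE) whenever $\mu>\frac12-\frac1{2d}$.*

The main result shows that this relaxation must vanish as the model grows.

**Theorem 2.** *Let $m\ge2$ be an integer with $\mu<\frac12-\frac1{2m}$. Take $p=0$, $q=2m$, and i.i.d. standard Gaussian noise. For every $B$ and every initialization $(\hat\theta_0,V_0)$, there is a deterministic input with $|u_t|\le\sqrt2$ such that (PE) holds and*
$$\Pr[\hat\theta_t\to\theta_*]=0 .$$

If $\mu\ge1/2$, Theorem 1 applies for every $d$. If $\mu<1/2$, Theorem 2 applies for large $m$. Since $\mathrm{Re}\,(1/C)\ge1/2$ is equivalent to $|C-1|\le1$, we obtain the following characterization.

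**Theorem 3.** *For a stable polynomial $C$, ELS is strongly consistent for every persistently excited system (1) with noise polynomial $C$ if and only if $\mu\ge1/2$, that is, if and only if $\max_{|z|=1}|C(z)-1|\le1$.*

**Remark 1.** Small models already fail. Take $C(z)=(1+\frac23z)^2$. On the unit circle, $|\arg C|\le2\arcsin\frac23<\frac\pi2$, so $\mu>0$. At $\cos\omega=-\frac23$ we have $\mathrm{Re}\,(1/C(e^{\mathrm i\omega}))=\frac15<\frac14$. Theorem 2 therefore applies with $m=2$, a model with six parameters.

**Remark 2.** For $p=0$ and even $q\ge4$, consistency holds if $\mu>\frac12-\frac1{2(q+r)}$ and can fail if $\mu<\frac12-\frac1q$. For $q\ge r$, the admissible deficit below $1/2$ is thus of order $1/d$. We do not determine its exact constant.

## 4 Analysis

Write $\tilde\theta_t=\hat\theta_t-\theta_*$, $\xi_t=\phi_t^\top\tilde\theta_t$, $v_t=\hat w_t-w_t$, and $\ell_t=\phi_t^\top V_t^{-1}\phi_t\in[0,1)$. We have $\hat w_t=(1-\ell_t)(y_t-\phi_t^\top\hat\theta_{t-1})$ and $V_t^{-1}\phi_t=(1-\ell_t)V_{t-1}^{-1}\phi_t$. Also, $y_t-\phi_t^\top\theta_*=w_t-\sum_jc_jv_{t-j}$. These give the standard identities
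$$\tilde\theta_t-\tilde\theta_{t-1}=V_{t-1}^{-1}\phi_t\hat w_t,\qquad C(z)v_t=-\xi_t, \tag{3}$$
$$V_t\tilde\theta_t=V_0\tilde\theta_0+\sum_{s\le t}\phi_s\Big(w_s-\sum_{j=1}^rc_jv_{s-j}\Big). \tag{4}$$

### 4.1 Proof of Theorem 1

Let $U_t=\|\tilde\theta_t\|^2_{V_t}$, $S_t=\sum_{s\le t}\xi_s^2$, and $L_t=\sum_{s\le t}\ell_s$. Substituting $\tilde\theta_{t-1}=\tilde\theta_t-V_{t-1}^{-1}\phi_t\hat w_t$ into $U_{t-1}$ and dropping a nonnegative term yields
$$U_t\le U_{t-1}+\xi_t^2+2\xi_tv_t+2\xi_tw_t. \tag{5}$$
The filter $1/C$ is causal and stable. Parseval's identity, applied to $\xi$ truncated at time $t$, therefore gives
$$\sum_{s\le t}\xi_sv_s\le-\mu S_t,\qquad \sum_{s\le t}v_s^2=O(S_t).$$

For the noise term, write $\xi_s=\xi_s'+\ell_sw_s$, where $\xi'_s$ and $\ell_s$ are $\mathcal F_{s-1}$-measurable. Since $\mathbb E\sum_s\ell_sw_s^2/(1+L_s)^2\le\sigma^2$, we have $\sum_{s\le t}\ell_sw_s^2=O((1+L_t)^2)$ almost surely. By Lemma 3 and $\xi_s'^2\le2\xi_s^2+2\ell_sw_s^2$,
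$$\sum_{s\le t}\xi_sw_s=o(S_t)+O\big((1+L_t)^2\big).$$
Summing (5) now gives, for an almost surely finite $K$,
$$U_t\le\kappa S_t+K(1+L_t)^2 . \tag{6}$$

The classical argument needs the coefficient of $S_t$ to be negative. Instead, we use the Cauchy–Schwarz bound $\xi_t^2\le\ell_tU_t$, which turns (6) into
$$(1-\kappa\ell_t)S_t\le S_{t-1}+K\ell_t(1+L_t)^2 .$$
Let $D_t=\det V_t/\det V_0$. Then $D_{t-1}/D_t=1-\ell_t$ and $L_t\le\log D_t$. Because $(1-\ell)^\kappa\le1-\kappa\ell$,
$$\frac{S_t}{D_t^\kappa}\le\frac{S_{t-1}}{D_{t-1}^\kappa}+K\ell_t(1+L_t)^2e^{-\kappa L_{t-1}} .$$
The last terms sum to at most $K\int_0^\infty(2+x)^2e^{-\kappa(x-1)}dx<\infty$. Hence $S_t=O(D_t^\kappa)$, and (2) follows from (6).

Now assume (PE) and $d\kappa<1$. By (2),
$$\sum_{s\le t}\|\phi_s-\phi_s^0\|^2=O\big((\operatorname{tr}V_t)^{d\kappa}\big).$$
Thus $\operatorname{tr}V_t=O(t)+O((\operatorname{tr}V_t)^{d\kappa})$, which forces $\operatorname{tr}V_t=O(t)$. It follows that $\lambda_{\min}(V_t)\ge\frac12\lambda_{\min}(V_t^0)-O(t^{d\kappa})=\Omega(t)$. Dividing (2) by $\lambda_{\min}(V_t)$ completes the proof. ∎

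### 4.2 Proof of Theorem 2

**Intuition.** This paragraph is only a guide to the construction. Replace $1/C$ by a constant $g\in(0,1/2)$ and work in the plane, starting from Gram matrix $I$ and error $e_1$.

1. Using the feature $e_1$ for $H$ rounds shrinks the error to about $H^{-g}$.
2. Using the nearly parallel feature $(1,H^{-1/2})$ for a comparable time creates an error of order $\sqrt H\cdot H^{-g}$ in the second coordinate. This is the amplification of Zhao et al. (2021).
3. Using $e_2$ makes the Gram matrix well conditioned again and leaves an error of order $H^{1/2-2g}$.

With $m$ coordinates there are $m$ contractions and $m-1$ amplifications. The error then grows if $g<\frac12-\frac1{2m}$.

**Coordinates.** Let $g(\omega)=1/C(e^{\mathrm i\omega})$. Fix $\nu$ with $\max\{\mu,0\}<\nu<\frac12-\frac1{2m}$. Choose a compact interval $J\subset(0,\pi)$ on which $\mathrm{Re}\,g\le\nu$, and distinct points $\omega_1,\dots,\omega_m$ in its interior.

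Identify $\mathbb C$ with $\mathbb R^2$, and let $G_\omega$ be the invertible $2\times2$ matrix of multiplication by $g(\omega)$. For $\beta\in\mathbb R^{q}$, put $E_\omega\beta=\sum_{l=1}^q\beta_le^{\mathrm il\omega}\in\mathbb R^2$. By polynomial interpolation, the map $\beta\mapsto(E_{\omega_1}\beta,\dots,E_{\omega_m}\beta)$ is an isomorphism onto $(\mathbb R^2)^m$.

We use these coordinates, with their Euclidean norm, for the input coefficients. We use the dual coordinates for $x_t=(u_{t-1},\dots,u_{t-q})^\top$. Then $E_\omega=(E_{\omega,1},\dots,E_{\omega,m})$ is a row of $2\times2$ blocks, and $E_{\omega_j}$ is the projection $\pi_j$ onto block $j$. Write $\tilde\theta_t=(\tilde b_t,\tilde c_t)$.

**Input.** Let $1/\varepsilon$ be a large integer and let $H$ be a large multiple of it. Draw $\chi_1,\chi_2,\dots$ independently and uniformly from $J$, independently of the noise. Epoch $k\ge1$ is the interval $(T_k,T_{k+1}]$, where $T_1=0$. It consists of the following consecutive segments, each open on the left and closed on the right:

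- a *mixing tone* of frequency $\chi_k$ and length $\varepsilon H^k$;
- for $j=1,\dots,m$ in turn, a *main tone* of frequency $\omega_j$ and length $(1-\varepsilon)H^{k+1}$, followed by a *detuned tone* of frequency $\omega_j+H^{-1/2}\in J$ and length $\varepsilon H^{k+1}$.

Let $\omega(t)$ be the frequency at time $t$, and set $u_t=\sqrt2\cos(\omega(t)t)$. By Fubini's theorem, it suffices to prove the theorem for this random input.

**Averaged dynamics.** With $E=E_{\omega(t)}$ and $G=G_{\omega(t)}$, consider
$$\dot R=E^\top E,\quad R(0)=0,\qquad\qquad R\dot\zeta=-E^\top GE\,\zeta . \tag{7}$$
In terms of $h=R\zeta$, the second equation reads $\dot h=E^\top(I-G)ER^{-1}h$. For $t\ge s\ge T_2$, let $\Psi(t,s)$ be the propagator of this equation for $h$, and put $\Psi_k=\Psi(T_{k+1},T_k)$.

We need two lemmas. The first says that $h$ outgrows $R$. The second says that ELS follows (7) if it converges to the truth.

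**Lemma 1.** *One can choose $\varepsilon$ and $H\ge64$ so that the following hold for all $k\ge2$, all $\chi_1,\dots,\chi_{k-1}$, and all $h\ne0$:*

1. *$\frac12H^kI\preceq R(T_k)\preceq2H^kI$;*
2. *$\|\Psi_kh\|\ge4\|h\|$ for every $\chi_k$;*
3. *$\mathbb E_{\chi_k}\log(\|\Psi_kh\|/\|h\|)\ge\log H+2$.*

Fix these values. Let $\mathcal E=\{\hat\theta_t\to\theta_*\}$, and define
$$h_k=R(T_k)\tilde b_{T_k},\qquad\Lambda_k=H^{k/2}\sqrt{\log k},\qquad\Xi_k=\sum_{T_k<s\le T_{k+1}}\Psi(T_{k+1},s)x_sw_s .$$

**Lemma 2.** *Condition (PE) holds. There is a deterministic $K$ such that, for all large $k$, $\|\Psi_k\|\le K$ and $H^k/K\le\mathbb E[\|\Xi_k\|^2\mid(\chi_i)_i]\le KH^k$. Almost surely on $\mathcal E$,*
$$h_{k+1}=\Psi_kh_k+\Xi_k+o(\|h_k\|+\Lambda_k). \tag{8}$$

**Escape from the true parameter.** Given the frequencies, the $\Xi_k$ are independent centered Gaussian vectors, each with variance $\Omega(H^k)$ in some direction. By the second Borel–Cantelli lemma, $\limsup_k\|\Xi_k\|/\Lambda_k$ is at least a positive deterministic constant. By (8), there is therefore a deterministic $\delta_0>0$ such that, almost surely on $\mathcal E$, the event
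$$I_k=\{\|h_k\|\ge\delta_0\Lambda_k\}$$
occurs infinitely often.

Let $\mathcal G_k$ be generated by $\chi_1,\dots,\chi_{k-1}$ and the noise up to time $T_k$. Put $\tau_k=\log(\|\Psi_kh_k\|/\|h_k\|)$, using a fixed unit vector in place of $h_k$ if $h_k=0$. The $\tau_k$ are bounded, and $\mathbb E[\tau_k\mid\mathcal G_k]\ge\log H+2$ by Lemma 1.

Let $\Omega_k$ be the event that, for all $i\ge0$,
$$\sum_{l=k}^{k+i-1}\tau_l\ge i(\log H+1)-L\qquad\text{and}\qquad\|\Xi_{k+i}\|\le L(i+1)H^{(k+i)/2}.$$
For each $i$, the conditional failure probabilities given $\mathcal G_k$ are at most $e^{-\Omega(i+L)}$ by Azuma's inequality and $K/(L^2(i+1)^2)$ by Markov's inequality. So for a large constant $L$, we have $\Pr[\Omega_k\mid\mathcal G_k]\ge\frac12$ for all large $k$.

Fix $n$. The conditional probability of $\bigcup_{l\ge n}(I_l\cap\Omega_l)$ given $\mathcal G_k$ is at least $\frac12$ whenever $k$ is large and $I_k$ occurs. By Lévy's zero–one law, it converges to the indicator of that union. Hence, almost surely on $\mathcal E$, the event $I_k\cap\Omega_k$ occurs for arbitrarily large $k$.

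Take such a $k$, sufficiently large. We claim that
$$\|h_{k+i+1}\|\ge e^{-1}\|\Psi_{k+i}h_{k+i}\|\qquad\text{for every }i\ge0 .$$
If the claim holds for all indices below $i$, then
$$\|h_{k+i}\|\ge e^{-L}H^i\|h_k\|\ge\delta_0e^{-L}H^i\Lambda_k. \tag{9}$$
On the other hand, $\Lambda_{k+i}\le H^i\Lambda_k$ and $\|\Xi_{k+i}\|\le LH^i\Lambda_k/\sqrt{\log k}$. So for large $k$, uniformly in $i$, the last two terms of (8) at index $k+i$ have total norm at most $\|h_{k+i}\|$. Since $\|\Psi_{k+i}h_{k+i}\|\ge4\|h_{k+i}\|$, the claim holds for $i$.

Thus (9) holds for all $i$. But on $\mathcal E$ we have $\|h_{k+i}\|\le2H^{k+i}\|\tilde b_{T_{k+i}}\|=o(H^i)$ as $i\to\infty$. This contradiction shows that $\Pr[\mathcal E]=0$. ∎

### 4.3 Proof of Lemma 1

In this subsection, constants in $O(\cdot)$ depend only on $C$, $J$ and $\omega_1,\dots,\omega_m$. We choose first $\varepsilon$ small, then a number $\eta>0$ small, and finally $H$ large, with $H^{-1/2}\le\varepsilon^2$ in particular.

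**Parts 1 and 2.** Since $E_{\omega_j+H^{-1/2}}=\pi_j+O(H^{-1/2})$, epoch $i$ adds $H^{i+1}(I+O(H^{-1/2}))$ to $R$. Summing over $i<k$ gives
$$R(T_k)=H^k\big(I+O(H^{-1/2})\big),$$
which proves part 1. Along (7),
$$\frac{d}{dt}\,\zeta^\top R\zeta=(1-2\,\mathrm{Re}\,g)\,\|E\zeta\|^2\ge0 .$$
Hence $h^\top R^{-1}h$ is nondecreasing, and part 1 gives
$$\|\Psi_kh\|\ge\tfrac12\sqrt H\,\|h\| . \tag{10}$$
This proves part 2.

For part 3, divide time and $R$ by $H^k$, which leaves the differential equations in (7) unchanged. The epoch now starts from $R=I+O(H^{-1/2})$, and we may assume that the initial error $\zeta$ is a unit vector.

Let $\mathsf D_j$ multiply the first $j$ blocks by $\sqrt H$ and fix the others. In *scale $j$* we use the variables $Z=\mathsf D_j\zeta$ and $W=\mathsf D_j^{-1}R\,\mathsf D_j^{-1}$. They satisfy the same equations with $E$ replaced by $E\mathsf D_j^{-1}$. Let $Z^{(0)}$ be the error after the mixing tone. For $j\ge1$, let $Z^{(j)}$ be the error after the $j$-th detuned tone, in scale $j$. Subscripts on these vectors denote blocks.

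**Step 1: detuning couples consecutive blocks.** For $j<m$, let $N_j=\partial_\omega E_{\omega,j+1}|_{\omega=\omega_j}$. We show that $N_j$ is invertible.

Put $z_l=e^{\mathrm i\omega_l}$, $\Pi(z)=z\prod_l(z-z_l)(z-\bar z_l)$, and $\mathcal L_a(z)=\Pi(z)/((z-a)\Pi'(a))$. Lagrange interpolation gives, for $f\in\mathbb C$,
$$E_{\omega,l}f=\mathcal L_{z_l}(e^{\mathrm i\omega})f+\mathcal L_{\bar z_l}(e^{\mathrm i\omega})\bar f .$$
Therefore $N_jf=\lambda f+\lambda'\bar f$, where
$$\lambda=\frac{\mathrm iz_j\Pi'(z_j)}{(z_j-z_{j+1})\Pi'(z_{j+1})},\qquad\lambda'=\frac{\mathrm iz_j\Pi'(z_j)}{(z_j-\bar z_{j+1})\Pi'(\bar z_{j+1})}.$$
The polynomial $\Pi$ is real with simple zeros, and $z_j,z_{j+1}$ lie in the open upper half-plane. Hence $|\lambda|>|\lambda'|$, and $\det N_j=|\lambda|^2-|\lambda'|^2>0$. Set
$$\sigma_0=\min_{j<m}\sigma_{\min}(N_j^\top G_{\omega_j})>0 .$$

**Step 2: the mixing tone.** Let $\Phi_\chi$ be the propagator of $\zeta$ over a tone of frequency $\chi$ and length $\varepsilon$, started from $R=I$. It is real-analytic in $\chi$, and
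$$\Phi_\chi=I-\varepsilon E_\chi^\top G_\chi E_\chi+O(\varepsilon^2).$$

For each unit vector $\zeta$, the function $\chi\mapsto\pi_1\Phi_\chi\zeta$ is not identically zero. If $\zeta_1\ne0$, take $\chi=\omega_1$, for which the first block evolves on its own. If $\zeta_1=0$, then
$$\pi_1\Phi_\chi\zeta=-\varepsilon E_{\chi,1}^\top G_\chi E_\chi\zeta+O(\varepsilon^2).$$
The expression $\max_{\chi\in J}\|E_{\chi,1}^\top G_\chi E_\chi\zeta\|$ is a norm in $\zeta$, because $E_{\chi,1}$ is invertible near $\omega_1$ and a nonzero polynomial cannot vanish on an arc. So for small $\varepsilon$, uniformly in $\zeta$, the first-order term dominates for some $\chi$.

By analyticity, $\Pr_\chi[\pi_1\Phi_\chi\zeta=0]=0$ for every unit vector $\zeta$. It follows that
$$\sup_{\|\zeta\|=1}\Pr_\chi\big[\|\pi_1\Phi_\chi\zeta\|<3\eta\big]\to0\qquad\text{as }\eta\to0,$$
since otherwise a limit point of violating unit vectors would give a zero set of positive probability.

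Put $\alpha=m(\frac12-\nu)>\frac12$, and fix $\delta>0$ with $(1-\delta)\alpha>\frac12$. Choose $\eta\le\min\{1,\sigma_0\varepsilon/4\}$ so that the supremum above is at most $\delta$. The actual mixing propagator is $\Phi_\chi+O(H^{-1/2})$. Hence, for large $H$, with probability at least $1-\delta$,
$$\tfrac12\le\|Z^{(0)}\|\le2,\qquad\|Z^{(0)}_1\|\ge\eta\|Z^{(0)}\|. \tag{11}$$
At this moment $W=I+O(\varepsilon)$.

**Step 3: a main tone.** Suppose that the $j$-th main tone starts, in scale $j-1$, from $Z=Z^{(j-1)}$ with
$$W=I+O(\varepsilon),\qquad\|Z_j\|\ge\eta\|Z\|. \tag{12}$$
Let the index $o$ denote all blocks other than $j$. Put
$$\Theta=W_{oo}^{-1}W_{oj}=O(\varepsilon),\qquad S=W_{jj}-W_{jo}\Theta=I+O(\varepsilon).$$
After time $s$ the Gram matrix is $W+s\pi_j^\top\pi_j$, so block inversion gives
$$\dot Z_j=-(S+sI)^{-1}G_{\omega_j}Z_j,\qquad\dot Z_o=-\Theta\dot Z_j .$$
Since $f^\top G_\omega f=\mathrm{Re}\,g(\omega)\|f\|^2$,
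$$\frac d{ds}\log\|Z_j\|\ge-\frac\nu{1+s}-\frac{O(\varepsilon)}{(1+s)^2}.$$

Let $Y$ be the error at the end of this tone, expressed in scale $j$. Integrating up to $s=(1-\varepsilon)H$ yields
$$\|Y_j\|\ge\tfrac12\eta H^{1/2-\nu}\|Z^{(j-1)}\|,\qquad\|Y_o\|\le2\|Z^{(j-1)}\|+H^{-1/2}\|Y_j\|.$$
Since $\nu<\frac12$, we have $\|Y_o\|\le\varepsilon^2\|Y_j\|$ for large $H$. In scale $j$, the Gram matrix is again $I+O(\varepsilon)$.

**Step 4: a detuned tone.** Let $\omega'=\omega_j+H^{-1/2}$. Measure time in units of $H$, so that the tone has length $\varepsilon$ and its feature matrix in scale $j$ is $F=\sqrt H\,E_{\omega'}\mathsf D_j^{-1}$. Taylor expansion at $\omega_j$ shows that $F=O(1)$, and that its blocks satisfy
$$F_j=I+O(H^{-1/2}),\qquad F_{j+1}=N_j+O(H^{-1/2})\quad(j<m).$$
The Gram matrix therefore remains $I+O(\varepsilon)$, and
$$Z^{(j)}=\big(I-\varepsilon F^\top G_{\omega'}F+O(\varepsilon^2)\big)Y.$$
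In particular, $\frac12\|Y_j\|\le\|Z^{(j)}\|\le2\|Y_j\|$. For $j<m$,
$$Z^{(j)}_{j+1}=-\varepsilon N_j^\top G_{\omega_j}Y_j+O(\varepsilon^2)\|Y_j\|.$$
For small $\varepsilon$, this gives $\|Z^{(j)}_{j+1}\|\ge\frac12\sigma_0\varepsilon\|Y_j\|\ge\eta\|Z^{(j)}\|$, so (12) holds for $j+1$. There are only $m$ stages, so all implied constants are independent of $\varepsilon,\eta,H$.

**Conclusion.** On the event (11), Steps 3 and 4 give $\|Z^{(m)}\|\ge\frac12(\eta/4)^mH^\alpha$. At the end of the epoch, $\zeta=H^{-1/2}Z^{(m)}$ and $R\succeq\frac H2I$. At its start, $\|h\|\le2$. Hence, with probability at least $1-\delta$,
$$\|\Psi_kh\|\ge\tfrac18(\eta/4)^mH^{1/2+\alpha}\|h\| .$$
Using (10) on the complementary event,
$$\mathbb E_{\chi_k}\log\frac{\|\Psi_kh\|}{\|h\|}\ge\Big(\frac12+(1-\delta)\alpha\Big)\log H-\log\big(8(4/\eta)^m\big).$$
The coefficient of $\log H$ exceeds one, so part 3 holds for large $H$. ∎

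### 4.4 Proof of Lemma 2

We condition on all the frequencies, so that the input is deterministic. Constants may now depend on $H$. In almost sure statements they may also depend on the sample path. Write $1/C(z)=\sum_{i\ge0}\gamma_iz^i$ and $\bar x_s=\sum_i\gamma_ix_{s-i}$. Put
$$\Lambda(t)=\sqrt{t\log\log t},\qquad\Delta(t)=\sum_{s\le t}\|\tilde b_s\| .$$

**Step 1: averages of the input.** On a segment of frequency $\omega$, up to geometrically decaying transients,
$$x_s^\top\beta=\sqrt2\,\mathrm{Re}(e^{-\mathrm i\omega s}E_\omega\beta),\qquad\bar x_s^\top\beta=\sqrt2\,\mathrm{Re}(e^{-\mathrm i\omega s}g(\omega)E_\omega\beta).$$
Partial sums of $e^{-2\mathrm i\omega s}$ are bounded uniformly over $\omega\in J$, and there are $O(\log t)$ segments before time $t$. Hence
$$\sum_{s\le t}x_sx_s^\top=R(t)+O(\log t),\qquad\sum_{s\le t}x_s\bar x_s^\top=\int_0^tE^\top GE\,ds+O(\log t). \tag{13}$$

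By Lemma 1, all eigenvalues of $R(t)$ are of order $t$. The strong law gives $\sum_{s\le t}x_sw_{s-j}=o(t)$ and shows that the noise block of $V_t^0/t$ tends to $I$. This proves (PE).

The coefficient $E^\top(I-G)ER^{-1}$ is $O(H^{-k})$ on epoch $k$, whose length is $O(H^k)$. So within each epoch, $\Psi(t,s)$ and its inverse are bounded by a deterministic constant. Together with (13), this gives the stated bounds on $\Psi_k$ and $\Xi_k$.

From now on we work on $\mathcal E$, discarding null sets.

**Step 2: the estimates move slowly.** Let $\hat c_t=c+\tilde c_t$. The second identity in (3) can be written as
$$v_t+\sum_{l=1}^r\hat c_{t,l}v_{t-l}=-x_t^\top\tilde b_t-\sum_{l=1}^r\tilde c_{t,l}w_{t-l}.$$
Let $M(c')$ be the companion matrix with first row $-c'^\top$, and put $\Gamma_{t,i}=e_1^\top M(\hat c_t)\cdots M(\hat c_{t-i+1})e_1$, with $\Gamma_{t,0}=1$. Then
$$v_t=-\sum_{i=0}^{t-1}\Gamma_{t,i}\Big(x_{t-i}^\top\tilde b_{t-i}+\sum_{l=1}^r\tilde c_{t-i,l}w_{t-i-l}\Big). \tag{14}$$

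Since $C$ is stable, there are $\rho<1$, an operator norm, and a ball $\mathcal B$ around $c$ on which $\|M(\cdot)\|\le\rho$. On $\mathcal E$, only finitely many $\hat c_t$ lie outside $\mathcal B$. Hence $\Gamma_{t,i}=O(\rho^i)$, and $\sum_{i<t}|\Gamma_{t,i}-\gamma_i|\to0$ by dominated convergence.

Now $w_t=O(\sqrt{\log t})$, $\sum_{s\le t}w_s^2=O(t)$, and $\tilde\theta_t\to0$. So (14) gives $v_t=O(\sqrt{\log t})$ and $\sum_{s\le t}v_s^2=o(t)$. With (PE), this implies $\lambda_{\min}(V_t)=\Omega(t)$. By (3),
$$\|\tilde\theta_t-\tilde\theta_{t-1}\|=O\Big(\frac{\log t}t\Big),\qquad\sum_{s\le t}\|\tilde\theta_s-\tilde\theta_{s-1}\|=O(\log^2t). \tag{15}$$

**Step 3: linearizing the residuals.** We claim that, for every bounded deterministic sequence $(\psi_s)$,
$$\sum_{s\le t}\psi_s\big(v_s+\bar x_s^\top\tilde b_s\big)=o\big(\Lambda(t)+\Delta(t)\big). \tag{16}$$

Consider first the input terms of (14). Replacing $\tilde b_{s-i}$ by $\tilde b_s$ changes their total contribution by $O(\sum_ii\rho^i\log^2t)=O(\log^2t)$, by (15). Replacing $\Gamma_{s,i}$ by $\gamma_i$ then changes it by $o(\Delta(t))+O(1)$. What remains cancels $\sum_s\psi_s\bar x_s^\top\tilde b_s$.

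Next consider the noise terms with a fixed $l$, and collect the coefficient of each $w_n$. Up to an error $O(\sqrt{\log t})$, their contribution is $-\sum_{n\le t}f_nw_n$, where
$$f_n=\tilde c_{n+l,l}\sum_{i\ge0}\psi_{n+l+i}\,\Gamma_{n+l+i,i}.$$
This coefficient is not predictable, so we freeze the estimates at time $n-1$:
$$f_n'=\mathbf 1\{\hat c_{n-1}\in\mathcal B\}\;\tilde c_{n-1,l}\sum_{i\ge0}\psi_{n+l+i}\,e_1^\top M(\hat c_{n-1})^ie_1 ,$$
with $f'_n=0$ when the indicator vanishes. Telescoping the matrix products and using (15) gives
$$f_n-f_n'=O\Big(\sum_{i\ge0}(i+1)^2\rho^i\cdot\frac{\log n}n\Big)=O\Big(\frac{\log n}n\Big).$$
Thus $\sum_{n\le t}|f_n-f_n'||w_n|=O(\log^3t)$. The sequence $f_n'$ is predictable and tends to zero on $\mathcal E$, so Lemma 4 gives $\sum_{n\le t}f_n'w_n=o(\Lambda(t))$. This proves (16).

**Step 4: the normal equations.** The input block of (4) is
$$V^{bb}_t\tilde b_t+V_t^{bc}\tilde c_t=O(1)+\sum_{s\le t}x_sw_s-\sum_{j=1}^rc_j\sum_{s\le t}x_sv_{s-j}.$$
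Up to a constant, column $j$ of $V^{bc}_t$ is $\sum_{s\le t}x_s(w_{s-j}+v_{s-j})$. By Lemma 4 and (16), this is $O(\Lambda(t)+\Delta(t))$. Hence $V_t^{bc}\tilde c_t=o(\Lambda(t)+\Delta(t))$.

On the right side, use (16), (15), and $\sum_jc_j\bar x_{s-j}=x_s-\bar x_s$ to obtain
$$V_t^{bb}\tilde b_t=\sum_{s\le t}x_s(x_s-\bar x_s)^\top\tilde b_s+\sum_{s\le t}x_sw_s+o\big(\Lambda(t)+\Delta(t)\big).$$
By summation by parts, (13) and (15), replacing the input products by their averages costs $O(\log^3t)$. Therefore $h(t)=R(t)\tilde b_{\lceil t\rceil}$ satisfies, for real $t\in[T_k,T_{k+1}]$,
$$h(t)=h_k+\int_{T_k}^tE^\top(I-G)ER^{-1}h\,ds+\sum_{T_k<s\le t}x_sw_s+o(\Lambda_k+\Delta_{k+1}).$$
Here $\Delta_k=\Delta(T_k)$, and the remainder is uniform over the epoch. The noise sum is $O(\Lambda_k)$ by Lemma 4. Variation of constants now gives
$$h_{k+1}=\Psi_kh_k+\Xi_k+o(\Lambda_k+\Delta_{k+1}),\qquad\Xi_k=O(\Lambda_k), \tag{17}$$
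$$\sup_{T_k\le t\le T_{k+1}}\|h(t)\|=O(\|h_k\|+\Lambda_k)+o(\Delta_{k+1}). \tag{18}$$

**Step 5: removing the history.** It remains to show that $\Delta_{k+1}=O(\|h_k\|+\Lambda_k)$. Choose $K_0\ge1$ with $\|\Xi_k\|\le K_0\Lambda_k$ for large $k$, and put $n_k=\|h_k\|+K_0\Lambda_k$.

The increment $\Delta_{k+1}-\Delta_k$ is at most a constant times the supremum in (18). So for some $K_1$ and all large $k$,
$$\Delta_{k+1}\le\tfrac32\Delta_k+K_1n_k .$$
By (17), part 2 of Lemma 1, and $\Lambda_{k+1}\ge8\Lambda_k$,
$$n_{k+1}\ge4n_k-o(\Delta_{k+1})\ge3n_k-o(\Delta_k).$$
Combining the two inequalities gives, for large $k$,
$$\Delta_{k+1}-K_1n_{k+1}\le2(\Delta_k-K_1n_k).$$
Hence $\Delta_k\le K_1n_k+O(2^k)=O(n_k)$, and so $\Delta_{k+1}=O(n_k)$. Substituting this into (17) proves (8). ∎

## 5 Conclusion

We showed that $\mathrm{Re}\,(1/C)\ge1/2$ is the exact condition on a stable noise polynomial for ELS to be consistent under persistent excitation at all model orders. Below this threshold, slightly detuned sinusoids move the error into less explored directions faster than new data remove it. Each cycle can do this only once per direction, which explains why a model with $d$ parameters tolerates a deficit of order $1/d$.

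Two questions remain. The first is the exact constant in this deficit for fixed orders. The second concerns stationary inputs. Our input keeps changing its spectrum, and we do not know whether $\mu>0$ implies global convergence when the signals are stationary.

## A Technical Lemmas

**Lemma 3** (Lai and Wei, 1982, Lemma 2). *Let $(w_t)$ be a martingale difference sequence with bounded conditional variances, and let $(f_t)$ be predictable. Then, almost surely,*
$$\sum_{s\le t}f_sw_s=o\Big(\sum_{s\le t}f_s^2\Big)+O(1).$$

**Lemma 4** (upper law of the iterated logarithm). *Let $(w_t)$ be adapted, with $w_t$ standard Gaussian and independent of $\mathcal F_{t-1}$, and let $(f_t)$ be predictable. Then, almost surely,*
$$\limsup_{t}\frac{|\sum_{s\le t}f_sw_s|}{\sqrt{2t\log\log t}}\le\limsup_t|f_t| .$$

*Proof.* Fix a rational $a>0$, and let $X_t=\sum_{s\le t}f_s\mathbf 1\{|f_s|\le a\}w_s$. For every real $\lambda$, the process $\exp(\lambda X_t-\lambda^2a^2t/2)$ is a supermartingale. Hence
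$$\Pr\Big[\max_{s\le t}|X_s|\ge x\Big]\le2e^{-x^2/(2a^2t)}.$$
Applying the Borel–Cantelli lemma along geometric sequences with ratio arbitrarily close to one gives $\limsup_t|X_t|/\sqrt{2t\log\log t}\le a$. On the event $\{\limsup_t|f_t|<a\}$, the truncation changes only finitely many terms. ∎
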